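\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\smallskip\noindent{\bf Proof:}}{\hfill$\square$\par\medskip}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{On the Universality of the Barzilai-Borwein Method and the Hardness of Its Iteration Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case rate of the Barzilai-Borwein (BB) method on strongly convex quadratics is now known, but no theory predicts how many iterations it takes on a given problem. We identify an obstruction to such a theory. In exact arithmetic, the BB stepsizes on a suitable diagonal quadratic can track any solution of any quadratic system of differential equations, on a compact time interval and to any accuracy. The dimension needed depends only on the number of equations. We deduce that, in a fixed dimension, it is PSPACE-hard to approximate the number of iterations needed to reach a given tolerance within a factor $\kappa^c$, where $\kappa$ is the condition number and $c>0$ is a constant. The hard instances have exponentially large $\kappa$ and a finely tuned tolerance. They are stable under relative perturbations of size inverse polynomial in $\kappa$, and the hardness persists for Gaussian initial points when the eigenvalue multiplicities are given in binary.
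\end{abstract}

\section{Introduction}\label{sec:intro}

The Barzilai-Borwein (BB) method \cite{BB} is gradient descent with a stepsize computed from the last two iterates. An iteration costs no more than one of steepest descent (SD), and far fewer iterations are usually needed. This has made the BB stepsize a standard tool in large-scale optimization \cite{Ray97,Fle}.

Its theory is most complete for strongly convex quadratics. Raydan \cite{Ray93} proved convergence, and Dai and Liao \cite{DL} showed that it is $R$-linear. Li and Sun \cite{LS} obtained the rate $1-1/\kappa$, where $\kappa$ is the condition number, together with a degenerate example of rate $(\kappa-1)/(\kappa+1)$. Yang and Yuan \cite{YY} proved that the latter is the exact worst-case rate.

Much less is known about a given problem with a typical initial point. Fletcher \cite{Fle} pointed out the lack of a realistic estimate, and Li and Sun asked what holds for generic initial points or under further assumptions on them. Gu \cite{Gu} characterized superlinear convergence for three unequally spaced eigenvalues. Li, Jiang and Hong \cite{LJH} found, with computer assistance, an attracting seven-cycle that gives linear convergence on an open set of problems in each dimension $n\ge4$. Experiments suggest chaotic behavior in general \cite{DA}. Chaos alone, however, does not rule out a good estimate of the iteration count. Is there an efficiently computable estimate that is accurate for every spectrum, once degenerate initial points are excluded?

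Li and Sun used the simplex method as a warning that a fast algorithm can have a bad worst case. We follow this comparison in another direction. The simplex method can perform hard computations while solving an easy problem. Determining its iteration count is NP-hard \cite{DS}, and deciding whether a variable ever enters the basis is PSPACE-complete \cite{FS}. Online gradient descent can also encode polynomial-space computations \cite{CRW}. In these results the program is stored in a growing list of constraints or training examples. The BB method on a diagonal quadratic has neither, and its coordinates interact only through one scalar stepsize.

In this paper we show that this interaction is enough. Theorem \ref{thm:universal} states that the unmodified BB method can reproduce any quadratic differential equation on a bounded region, over a finite time interval. The accuracy and the length of the interval affect only the number of digits in the data, and only logarithmically. Theorem \ref{thm:hard} states that, in one fixed dimension, approximating the iteration count within a factor $\kappa^c$ is PSPACE-hard. This remains true when a whole neighborhood of the initial point is promised to give the same answer. Thus the question above has a negative answer unless $\mathrm{P}=\mathrm{PSPACE}$. We know of no earlier universality or hardness result for the BB method.

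These results concern exact arithmetic and specially designed spectra. The tolerance is part of the input and is specified to high precision. We make no claim about the asymptotic rate, or about estimates that may replace the tolerance by a constant multiple of it.

Section \ref{sec:setting} fixes the notation, and Section \ref{sec:motivation} explains the mechanism. Section \ref{sec:theorem} proves universality, Section \ref{sec:hard} constructs the hard examples, and Section \ref{sec:conclusion} concludes.

\section{The BB Method for the Quadratic Case}\label{sec:setting}

Let $f(x)=\frac12x^\top Ax$ with $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ and $0<\lambda_1\le\dots\le\lambda_n$, and put $\kappa=\lambda_n/\lambda_1$. With $g_k=Ax_k$, the BB method is
\[
x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=\frac{g_{k-1}^\top g_{k-1}}{g_{k-1}^\top Ag_{k-1}}\quad(k\ge1).
\]
As in \cite{LS}, the first step is an SD step, so $\alpha_0=\alpha_1$. The iteration count for the tolerance $\tau$ is
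\[
\mathrm{it}(A,x_0,\tau)=\min\{k:\|g_k\|\le\tau\|g_0\|\}.
\]

The coefficients $d_k^i$ of $g_k$ satisfy $d_{k+1}^i=(1-\alpha_k\lambda_i)d_k^i$. Following Akaike \cite{Aka}, we view their squares as weights on the spectrum. Write $\lambda_i=\lambda+z_i$ for a shift $\lambda$, and call the $z_i$ \emph{nodes}. Starting from $w_0^i=(d_0^i)^2$, define
\begin{equation}\label{eq:dyn}
a_k=\frac{\sum_iz_iw_k^i}{\sum_iw_k^i},\qquad w_{k+1}^i=(z_i-a_{k-1})^2w_k^i,\qquad a_{-1}=a_0 .
\end{equation}
Then $w_k^i$ equals $(d_k^i)^2$ up to a factor independent of $i$, and
\begin{equation}\label{eq:norm}
\frac1{\alpha_{k+1}}=\lambda+a_k,\qquad \|g_k\|^2=(d_k^1)^2(1+Q_k),\qquad Q_k=\sum_{i>1}\frac{w_k^i}{w_k^1}.
\end{equation}
The shift does not appear in \eqref{eq:dyn}, a fact also used in \cite{LJH}. We will design nodes in $[0,1]$ first and choose $\lambda>0$ last.

\section{Dynamics of the Coefficients}\label{sec:motivation}

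This section is informal and is not used in the proofs.

Let $\delta$ be small. Put weight $1$ at the node $0$, and weight $\delta$ at each of three nodes near $\delta$, $\delta^2$ and $\delta^3$. The mean $a_k$ is about $\delta^2$, and it is determined by the node near $\delta$. If $a_{k-1}$ equals that node, the next step removes it, so $a_{k+1}\approx\delta^3$. If $a_k$ equals the second node, then $a_{k+2}\approx\delta^4$. Thus each node aims the stepsize at its successor just before it disappears.

To repeat such a run, the nodes must be suppressed but not removed. A near miss normally amplifies errors, because $(z-a)^2$ has a large logarithmic derivative when $a$ is close to $z$. We therefore replace each node $z$ by a pair $z\pm\varepsilon$ with almost equal weights. In the language of \cite{LS}, the two members are in opposite modes when the mean falls between them. We make two observations.
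\begin{enumerate}
\item With equal weights, the step $a=z+u$ multiplies the weight of the pair by $\varepsilon^2+u^2$. The linear term has cancelled. A slight imbalance restores it with any coefficient we like.
\item Relative to $\varepsilon^2$, the quadratic term is $u^2/\varepsilon^2$. If one pair is much narrower than the others, it is the only nonlinear element at a suitable scale of $u$.
\end{enumerate}
A long run therefore behaves like an adjustable linear chain attached to one quadratic element. We will tune the chain into a bank of oscillators and use resonances among them to build a prescribed differential equation.

\section{Main Results}\label{sec:theorem}

We first specify the equations to be simulated.

\begin{definition}
A \emph{$\zeta$-solution} of a differential equation is a Lipschitz path that satisfies it almost everywhere with a residual of norm at most $\zeta$.

Let $F:\mathbb R^m\to\mathbb R^m$ be a polynomial map of degree at most two, let $u^0\in\mathbb R^m$, and let $0<H\le K$ with $K$ an integer. The triple $(F,u^0,H)$ is \emph{$K$-admissible} if
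\begin{enumerate}
\item the coefficients of $F$ and the entries of $u^0$ are fractions with numerators and denominators bounded by $K$;
\item every $K^{-1}$-solution of $\dot u=F(u)$ on an interval $[0,s]\subseteq[0,H]$ with $|u(0)-u^0|\le K^{-1}$ satisfies $|u|\le K$.
\end{enumerate}
\end{definition}

Suppose that the data are rational and the exact solution exists on $[0,H]$. By Gronwall's inequality, the triple is $K$-admissible for all large $K$, and the approximate solutions converge to the exact one as $K\to\infty$. Real data can first be approximated by rational data.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on objects that have been declared fixed. In Propositions \ref{prop:orbit}--\ref{prop:chain}, $B\ge2$ is a size bound, and $\tO(x)$ denotes a quantity bounded by $B^C|x|$.

\medskip
We begin with a periodic orbit made of one run towards $0$ and one towards $1$. Fix integers $N'\ge N\ge7$, and put $T=N+N'$ and $G=4N'^2$. Define
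\begin{gather*}
h_j=j\ \ (j\le N-2),\qquad h'_j=j+2\ \ (j\le N'-2),\qquad h_{N-1}=h'_{N'-1}=G,\\
h_N=1+\sum_{j=2}^{N'-1}h'_j,\qquad h'_{N'}=-1+\sum_{j=2}^{N-1}h_j .
\end{gather*}
Both sequences increase strictly, their last terms lie in $[G+2,5G/4]$, and
\begin{equation}\label{eq:depth}
\sum_{j\le N}h_j=\sum_{j\le N'}h'_j=:\Sigma,\qquad 2\sum_{j<N}h_j=4+2h'_{N'} .
\end{equation}
For small $\delta>0$ and $\varphi\in[\frac12,2]$, define a $T$-periodic sequence $\bar a_k$ by
\[
\frac{\bar a_j}{1-\bar a_j}=\varphi_j\delta^{h_j}\ \ (1\le j\le N),\qquad
\frac{1-\bar a_{N+j}}{\bar a_{N+j}}=\delta^{h'_j}\ \ (1\le j\le N'),
\]
where $\varphi_1=\varphi$, $\varphi_N=1/\varphi$, and $\varphi_j=1$ otherwise.

We call $k$ modulo $T$ the \emph{phase}. Phases $1,\dots,N$ form the \emph{left run}, and the others form the \emph{right run}. Primed symbols refer to the right run after the reflection $z\mapsto1-z$. By \emph{factor $l$} we mean multiplication of the weights by $(z_i-a_l)^2$. It acts between phases $l+1$ and $l+2$.

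By \eqref{eq:depth}, the polynomial $P(z)=\prod_{k=1}^T(z-\bar a_k)$ satisfies $|P(0)|=|P(1)|$. For $j<N$, set
\[
\varepsilon_j=\prod_{k\ne j}\Big|1-\frac{\bar a_j}{\bar a_k}\Big|^{-1}\asymp\delta^{E_j},\qquad E_j=\sum_{j<k\le N}(h_k-h_j)\ge1 .
\]
Then
\[
\frac{|P(\bar a_j(1+r))|}{|P(0)|}=\frac{|r|}{\varepsilon_j}\prod_{k\ne j}\Big|1+\frac{r\bar a_j}{\bar a_j-\bar a_k}\Big| .
\]
Here $\bar a_j/(\bar a_j-\bar a_k)$ is $1+O(\delta)$ for $j<k\le N$ and $O(\delta)$ otherwise. So the displayed ratio equals $1$ at exactly two points $r_\pm\in[-2\varepsilon_j,2\varepsilon_j]$, and
\begin{equation}\label{eq:roots}
1/r_\pm=\pm1/\varepsilon_j+N-j+O(\delta).
\end{equation}
The nodes $\bar a_j(1+r_\pm)$ form \emph{left pair $j$}. The $N'-1$ right pairs are defined in the same way. Together with $0$ and $1$, this gives $2T-2$ nodes, at all of which $|P|=|P(0)|$.

The exponents $E_j$ and $E'_j$ decrease with $j$, and $E_1=\Sigma-N>\Sigma-3N'=E_1'$. Hence, with
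\[
\sigma=\varepsilon_1^2,
\]
we have $\sigma/\varepsilon^2=O(\delta^2)$ for the width $\varepsilon$ of every pair other than left pair $1$.

\begin{proposition}\label{prop:orbit}
Let $\chi_j,\chi'_j$ be bounded by $B$, and let $\delta\le B^{-C}$ with $C$ large enough. There are $\varphi$ and positive weights $\bar w_k$ on these nodes such that $\bar w_k$ has mean $\bar a_k$ and $\bar w^i_{k+1}=(z_i-\bar a_{k-1})^2\bar w_k^i$ for all $k$. They have the following properties.
\begin{enumerate}
\item[(a)] In the left run, the node $0$ carries all but a fraction $O(\delta)$ of the weight. All but a fraction $O(\delta)$ of the moment $\sum_iz_i\bar w_k^i$ comes from the node $1$ at phase $1$, and from left pair $j$ at phase $j+1$.
\item[(b)] At phase $j+1$, the weights in left pair $j$ are proportional to $1\pm\chi_j\varepsilon_j$.
\item[(c)] At phases $N-1$ and $N$, all but a fraction $O(\delta)$ of $\bar Q_k$ comes from left pair $N-1$, and $\bar Q_k\asymp\delta^{h_N-G}=O(\delta^2)$. At all other phases, $\bar Q_k\ge c\delta$.
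\end{enumerate}
The mirror images of (a) and (b) hold in the right run.
\end{proposition}

\begin{proof}
Introduce multipliers $\ell_0,\ell_j,\ell'_j\in[\frac12,2]$. Relative to the node $0$, give the node $1$ the weight $\ell_0\bar a_1$ at phase $1$. Give left pair $j$ the relative weight $\ell_j\bar a_{j+1}/\bar a_j$ at phase $j+1$, split as in (b). Treat the right pairs symmetrically, relative to the node $1$. The recursion defines the weights at all other phases. Their ratios are $T$-periodic because $|P|$ is constant on the nodes.

Factor $l$ multiplies the relative weight of left pair $j$ by $\asymp\delta^{-2(h_l-h_j)}$ if $j<l\le N$, and by $1+O(\delta)$ if $l\notin\{j,\dots,N\}$. By periodicity, this weight is
\[
O\big(\delta^{h_{j+1}-h_j+2(h_N-h_j)}\big)\ \text{ at phases }j+2,\dots,N+1,
\]
and it is $\asymp\delta^{h_{j+1}-h_j}$ at the other phases. In particular it is always $O(\delta)$. The relative moment of the pair is $\asymp\delta^{h_{j+1}}$ at phases $1,\dots,j+1$, and $O(\delta^{h_N+1})$ during the rest of the left run. The same estimates hold for the right pairs.

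By \eqref{eq:depth}, the weight of the node $1$ relative to the node $0$ at phase $N+1$ is
\[
(\ell_0/\varphi)\,\delta^{-3}(1+O(\delta)).
\]
This ratio increases from phase $2$ to phase $N+1$, and its last increase is by $\delta^{-2G}$. At phases $2,\dots,N$ it is therefore $O(\delta^{2G-3})=O(\delta^{h_N+1})$. Similarly, its reciprocal is $O(\delta^{2G-1})$ at phases $N+2,\dots,T$.

These estimates give (a) and the first part of (c). For the second part, use left pair $N-3$ at phases $1,\dots,N-2$, and the node $1$ in the right run.

It remains to match the means. At each phase, divide the distance of the mean from the dominant endpoint by the distance of $\bar a_k$ from that endpoint. By (a), the logarithms of these $T$ ratios are
\[
\log\ell_0,\qquad\log\ell_j,\qquad\log\varphi-\log\ell_0,\qquad\log\ell_j',
\]
up to continuous errors of size $O(\delta)$. The main terms form an invertible linear function of the $T$ unknown logarithms. Brouwer's fixed point theorem gives a common zero.
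\end{proof}

Next we describe nearby orbits. For $t=0,1,\dots$, define $\xi_j(t)$, $\xi_j'(t)$ and $S_j(t)$ by
\begin{gather*}
a_{tT+j}=\bar a_j(1+\sigma\xi_j(t)),\qquad 1-a_{tT+N+j}=(1-\bar a_{N+j})(1+\sigma\xi_j'(t)),\\
S_j(t)=\sum_{0\le t'<t}\xi_j(t').
\end{gather*}
We omit the argument $t$ and write a superscript $+$ for the value at $t+1$. Consider the recursion
\begin{equation}\label{eq:rec}
\begin{aligned}
\xi_1^+&=\xi_1+2\sum_{j=2}^{N-1}\xi_j+2\sum_{j=2}^{N'-1}\xi_j'-2\xi_N-2\xi'_{N'}(t-1),\\
\xi_2^+&=-\xi_2-2\sum_{l>2}\xi_l+(\gamma_1+4S_1)\xi_1+\xi_1^2+b,\\
\xi_{j+1}^+&=-\xi_{j+1}-2\sum_{l>j+1}\xi_l+\gamma_j\xi_j\qquad(2\le j<N),\\
(\xi'_{j+1})^+&=-\xi'_{j+1}-2\sum_{l>j+1}\xi'_l+\gamma'_j\xi'_j\qquad(1\le j<N').
\end{aligned}
\end{equation}
We always take $\gamma_1'=0$ and $\xi'_{N'}(-1)=0$. Thus the variables of \eqref{eq:rec} are $\xi_1,\dots,\xi_N$ and $\xi'_2,\dots,\xi'_{N'}$.

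\begin{proposition}\label{prop:period}
There is $C$ with the following property. Let the parameters $\gamma_j,\gamma'_j,b$ and the initial values of \eqref{eq:rec} be rational and bounded by $B$, and let $0<\delta\le B^{-C}$ be rational. In polynomial time one can compute $2T-1$ distinct nodes in $[0,1]$, including $0$ and $1$, and weights $w_0^i\in[\delta^C,\delta^{-C}]$, whose orbit \eqref{eq:dyn} has the prescribed initial values up to $\tO(\delta)$.

Moreover, suppose that $t\le B$ and the variables are bounded by $2B$ up to time $t$. Then \eqref{eq:rec} holds at time $t$ with errors $\tO(\delta)$, we have $Q_{tT+k}\ge\bar Q_k/2$ for $1\le k\le T$, and
\begin{equation}\label{eq:Q}
Q_{tT+k}=\bar Q_k\big(1+\sigma(\xi_N+2S_{N-1}+\tO(\delta))\big),\qquad k=N-1,N.
\end{equation}
The conclusions about the orbit persist if the nodes are moved by at most $\delta^C$ and the weights $w_0^i$ are changed by a relative amount at most $\delta^C$.
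\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:orbit} with $\chi_j$ defined by
\begin{equation}\label{eq:gain}
\gamma_j=-2(N-j+\chi_j+2),
\end{equation}
and likewise on the right. Then widen left pair $1$ by replacing $r_\pm$ with $r_\pm(1+\sigma b/2)$. We first start the orbit from a state $(w_1,a_0)$ with $a_0=\bar a_T$. Step 4 produces this state from an SD step.

At any iteration, let $\omega^i=\log(w_k^i/\bar w_k^i)$, and write $\omega^L,\omega^R$ for the values at the nodes $0$ and $1$. Write the two values in left pair $j$ as $\omega^L+e_j\pm o_j$, and use $\omega^R$ in the same way for the right pairs. Choose $w_1$ so that $o_j=o_j'=0$ and, up to $\tO(\sigma^2)$,
\[
e_j=\sigma\xi_{j+1}(0),\qquad e'_j=\sigma\xi'_{j+1}(0),\qquad \omega^R-\omega^L=\sigma\xi_1(0),
\]
with the prescribed initial values on the right-hand sides.

We argue by induction on the iteration. All earlier $\xi$ and $\xi'$ are $\tO(1)$, either by hypothesis or by the formulas already established. In Steps 1 and 2, equalities hold up to $\tO(\sigma\delta)$.

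\emph{Step 1: the weights.} Factor $l$ of the left run adds
\[
2\log\Big|1+\sigma\xi_l\frac{\bar a_l}{\bar a_l-z_i}\Big|
\]
to $\omega^i$. This equals $2\sigma\xi_l$ at the node $0$ and at left pairs $j>l$. It equals $0$ at left pairs $j<l$, at the right pairs and at the node $1$. At pair $l$ itself, \eqref{eq:roots} and $\sigma\le\varepsilon_l^2$ give
\[
2\log\Big(1-\frac{\sigma\xi_l}{r_\pm}\Big)=\mp\frac{2\sigma\xi_l}{\varepsilon_l}-2(N-l)\sigma\xi_l-\frac{\sigma^2\xi_l^2}{\varepsilon_l^2}.
\]
The widening adds $\sigma b$ to this when $l=1$. Its other effects are negligible, since it moves two nodes by a relative amount $\tO(\sigma\delta)$. The right run is symmetric.

Consequently, from phase $j+1$ of period $t$ to phase $j+1$ of period $t+1$,
\begin{equation}\label{eq:even}
e_j^+-e_j=\sigma\Big(-2(N-j+1)\xi_j-\frac{\sigma}{\varepsilon_j^2}\xi_j^2-2\sum_{l>j}\xi_l+b\,\mathbf 1_{j=1}\Big).
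\end{equation}
Since $t\le B$, we also have $o_j=-2\sigma S_j/\varepsilon_j$ at phase $j+1$. At all phases, $e_j$ and $\omega^R-\omega^L$ are $\tO(\sigma)$, and $o_j=\tO(\sigma/\varepsilon_j)$.

\emph{Step 2: the means.} At phase $j+1$, compare the weight of left pair $j$, relative to the node $0$, with its value on the periodic orbit. The logarithm of the ratio is
\begin{equation}\label{eq:mass}
e_j+\log(\cosh o_j+\chi_j\varepsilon_j\sinh o_j)=e_j+\sigma\Big(\frac{2\sigma}{\varepsilon_j^2}S_j^2-2\chi_jS_j\Big).
\end{equation}
The same formula holds for the moment of the pair with $\chi_j+1$ in place of $\chi_j$, because its nodes are $\bar a_j(1\pm\varepsilon_j+O(\varepsilon_j^2))$.

On the periodic orbit, each factor changes the ratio within pair $j$ by $1+O(\varepsilon_j)$. So at every other phase the same expansion applies, with a number of size $\tO(1)$ in place of $\chi_j$. Hence the relative weights of all pairs, and their moments about either endpoint, are always $1+\tO(\sigma)$ times their periodic values. By Proposition \ref{prop:orbit}(a), only the dominant terms affect the mean at our accuracy. Thus
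\begin{equation}\label{eq:mean}
\sigma\xi_{j+1}=e_j+\sigma\Big(\frac{2\sigma}{\varepsilon_j^2}S_j^2-2(\chi_j+1)S_j\Big)
\end{equation}
at phase $j+1$. Likewise $\sigma\xi_1=\omega^R-\omega^L$ at phase $1$, and $\sigma\xi_1'=\omega^L-\omega^R$ at phase $N+1$. This gives the initial values and the bound $Q_{tT+k}\ge\bar Q_k/2$.

Comparing \eqref{eq:mass} with \eqref{eq:mean} for $j=N-1$, and using Proposition \ref{prop:orbit}(c), gives \eqref{eq:Q} for $k=N$. Factor $N-2$ changes $e_{N-1}$ and $o_{N-1}$ by $\tO(\sigma\delta)$, and it changes the imbalance $\chi_{N-1}$ by $O(\delta)$. So \eqref{eq:Q} also holds for $k=N-1$.

\emph{Step 3: the recursion.} Subtract \eqref{eq:mean} at $t$ from \eqref{eq:mean} at $t+1$, and use \eqref{eq:gain}, \eqref{eq:even} and $S_j^+=S_j+\xi_j$. We obtain
\[
\xi_{j+1}^+-\xi_{j+1}=-2\sum_{l>j}\xi_l+\gamma_j\xi_j+\frac{\sigma}{\varepsilon_j^2}(4S_j\xi_j+\xi_j^2)+b\,\mathbf 1_{j=1}+\tO(\delta).
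\]
The right run gives the same formula without $b$. The nonlinear term is $\tO(\delta)$ except for left pair $1$, where $\sigma/\varepsilon_1^2=1$. This proves the last three lines of \eqref{eq:rec}.

Following $\omega^R-\omega^L$ through the two runs gives, up to $\tO(\delta)$,
\[
\xi_1'=-\xi_1-2\xi'_{N'}(t-1)+2\sum_{l<N}\xi_l,\qquad
\xi_1^+=-\xi_1'-2\xi_N+2\sum_{l<N'}\xi_l'.
\]
These relations bound $\xi_1'$ and prove the first line.

\emph{Step 4: the SD step.} The sum $I=\sum_iw_1^i/(z_i-a_0)$ is positive, since the node $1$ dominates it. Add a node $z_*=a_0-\varrho$ with $w_1^*=\varrho I$, where $\varrho$ is a high fixed power of $\delta$. Put $w_0^i=w_1^i/(z_i-a_0)^2$ for all nodes. Then $\sum_i(z_i-a_0)w_0^i=0$, so \eqref{eq:dyn} started at $w_0$ reaches $(w_1,a_0)$.

For small $\varrho$, the weight of $z_*$ relative to the node $1$ is at most $\sigma\delta$ when $k=1$. It never increases, because $|z_*-a_k|\le1-a_k$ at each phase. The new node therefore contributes only to the error terms above.

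\emph{Step 5: perturbation and computation.} Every distance between a node and an $\bar a_k$ is at least a fixed power of $\delta$. So is $\sigma$, and the weights $w_0^i$ lie between fixed powers of $\delta$. Perturbations of size $\delta^C$, with $C$ large, are therefore absorbed by the errors $\tO(\sigma\delta)$.

The nodes and multipliers in Proposition \ref{prop:orbit} are specified by polynomial equations and inequalities with rational coefficients. The number of variables, the number of constraints and the degrees are fixed, and the solution set is nonempty and bounded by a constant. A solution of such a system can be approximated to $p$ binary digits in time polynomial in $p$ and the length of the coefficients \cite{Ren}. Rounding well within the allowed perturbation completes the proof.
\end{proof}

We now tune \eqref{eq:rec} into a bank of oscillators. Call a real skew-symmetric tridiagonal matrix $J$ of odd order, with nonzero superdiagonal, a \emph{chain}. Take distinct $\Omega_1,\dots,\Omega_M>0$ and positive $R_0,\dots,R_M$ with $R_0+2\sum_{k\ge1}R_k=1$. There is a chain of order $2M+1$ with
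\begin{equation}\label{eq:jacobi}
\mathbf e_1^\top\exp(\theta J)\mathbf e_1=R_0+2\sum_{k=1}^MR_k\cos\Omega_k\theta .
\end{equation}
Indeed, the Jacobi matrix of the measure with mass $R_0$ at $0$ and $R_k$ at each of $\pm\Omega_k$ has zero diagonal, and it suffices to change the sign of its subdiagonal. A solution of $\dot y=Jy$ is determined by $y_1$, which can be any real trigonometric polynomial with frequencies $0,\Omega_1,\dots,\Omega_M$.

Our next target is the equation
\begin{equation}\label{eq:osc}
\dot y=Jy+\big(\mu(2y_1\dot y_1-\nu y_1)+\Pi(\theta)\big)\mathbf e_1 ,
\end{equation}
where the dot denotes $d/d\theta$.

\begin{proposition}\label{prop:chain}
Fix a chain $J$ of order $L\ge5$ and a finite set $\mathcal W$ of at least $L$ positive integers. Put $N=L+2$ and $N'=2|\mathcal W|+2$. There are $c_0>0$ and $C$ with the following property.

Let $0<\mu\le c_0$, $\nu>0$ and $|y^0|\le c_0$, and let $\Pi$ be a real trigonometric polynomial with frequencies in $\mathcal W$. Suppose that $B$ bounds $1/\mu$, $\nu$, $1/\nu$ and the coefficients of $\Pi$. Let $0<\eta\le B^{-C}$ and $\Delta=8\eta^4/\nu$. Then there are explicit parameters and initial values for \eqref{eq:rec}, bounded by $1$, and a number $\varsigma_0$ with $|\varsigma_0|\ge\eta^C$, such that the following holds.

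Any sequence that satisfies these initial conditions and \eqref{eq:rec} with errors at most $\eta^C$ defines a piecewise linear path $y$ with $y(0)=y^0+\tO(\eta)$. If $t\Delta\le B$ and $|y|\le c_0$ on $[0,t\Delta]$, then $y$ is an $\tO(\eta)$-solution of \eqref{eq:osc} on $[0,(t+1)\Delta]$, the variables of \eqref{eq:rec} are bounded by $1$ up to time $t+1$, and
\begin{equation}\label{eq:read}
\begin{aligned}
\xi_{N-1}(t)&=(-1)^t\varsigma_0\,y_{L-1}(t\Delta),\\
\xi_N(t)+2S_{N-1}(t)&=\xi_{N-1}(0)-\xi_{N-1}(t)+\varsigma_0\tO(\eta).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
All the rescalings below involve fixed powers of $\eta$ and $B$. So the errors $\eta^C$ are negligible when $C$ is large, and we do not display them.

\emph{Step 1: two linear chains.} Let $\hat J$ be $J$ with its first row divided by $1+4\mu$. Define $Y\in\mathbb R^L$ by $\xi_{i+2}=(-1)^tc_iY_i$, and choose
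\[
c_1=-\frac{\eta^5}2,\qquad c_{i+1}=\frac{\Delta}2\hat J_{i,i+1}c_i,\qquad\gamma_{i+2}=-\frac{\Delta^2}2\hat J_{i,i+1}\hat J_{i+1,i}.
\]
The third line of \eqref{eq:rec} becomes
\begin{equation}\label{eq:Y}
Y^+=Y+\Delta\hat JY-(-1)^t\frac{\gamma_2\xi_2}{c_1}\mathbf e_1+O(\Delta^2|Y|).
\end{equation}
The kernel of $J$ contains a vector $\mathbf n$ with $\mathbf n_1=1$, and its even entries vanish. Put $y(t\Delta)=Y(t)-2\mathbf n$ and $v=Y_1=2+y_1$. The first line of \eqref{eq:read} holds with $\varsigma_0=c_{L-1}$.

Rescale the right run in the same way, by $\xi'_{i+1}=(-1)^tc_i'Y_i'$ with $c'_1=\eta^3$, using a fixed chain $J'$ with frequencies $\{0\}\cup\mathcal W$. Since $\gamma'_1=0$, we get $(Y')^+=Y'+\Delta J'Y'+O(\Delta^2|Y'|)$. Start at the solution of $\dot Y'=J'Y'$ whose first component is
\[
-1+\eta^2\Xi(\theta),\qquad \Xi=1+\frac{\Pi}{2\mu\nu}.
\]
As $J'$ is skew-symmetric, $Y'(t)$ stays within $\tO(\Delta)$ of this solution for $t\Delta\le B+1$. Hence $V'=\sum_{j\ge2}\xi_j'$ satisfies
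\begin{equation}\label{eq:pump}
V'=(-1)^t\big(-\eta^3+\eta^5\Xi(t\Delta)\big)+\tO(\eta^7),\qquad V'+(V')^+=\tO(\eta^9).
\end{equation}
The second estimate uses $(J'Y')_1=\tO(\eta^2)$.

\emph{Step 2: the nonlinear element.} Put
\[
V=\sum_{j\ge3}\xi_j,\qquad D=-(\xi_2+V+V'),\qquad\rho=\xi_1-D,\qquad\Gamma=-\gamma_1-4S_1-2\xi_1 .
\]
The terms $\xi_N$ and $\xi'_{N'}$ are $\tO(\eta^{19})$. Up to errors of this size, the first two lines of \eqref{eq:rec} give $\xi_1^+=\rho-D$ and
\begin{gather*}
D^+=-D+\Phi,\qquad\rho^+=\rho-\Phi,\qquad\Gamma^+=\Gamma-4\rho,\\
\Phi=V-V^+-V'-(V')^++\Gamma\xi_1+\xi_1^2-b .
\end{gather*}
Choose $b=\eta^6$ and $\gamma_2=-\Delta\mu\nu/(1+4\mu)$. Define $X\in\mathbb R^3$ by
\[
D=(-1)^t\eta^3(1+\eta^2X_1),\qquad\rho=\eta^6X_2,\qquad\Gamma=\eta^2(v+\eta^2X_3).
\]
Assume for now that $X=\tO(1)$. By \eqref{eq:pump},
\[
\xi_2=-(-1)^t\eta^5\big(X_1-v/2+\Xi+\tO(\eta^2)\big).
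\]
So \eqref{eq:Y} gives $v^+-v=\Delta(\Lambda+\tO(\eta^2))$, where
\begin{equation}\label{eq:Lambda}
(1+4\mu)\Lambda=(Jy)_1+\mu\nu(2X_1-y_1)+\Pi .
\end{equation}
In particular $Y^+-Y=\tO(\eta^4)$, and $V-V^+=-(-1)^t\eta^5v+\tO(\eta^9)$. Substitution yields
\[
\Phi=(-1)^t\eta^7(vX_1+X_3)+\eta^8(2X_1+vX_2)+\tO(\eta^9).
\]
Therefore, with errors $\tO(\eta^3)$,
\begin{align*}
X_1^+-X_1&=-\eta^2(vX_1+X_3),\\
X_2^+-X_2&=-\eta^2(2X_1+vX_2)-(-1)^t\eta(vX_1+X_3),\\
X_3^+-X_3&=-\eta^2(4X_2+8\Lambda/\nu).
\end{align*}

\emph{Step 3: fast relaxation.} Let $\hat X$ be $X$ with $X_2$ replaced by $X_2-\frac12(-1)^t\eta(vX_1+X_3)$. This removes the alternating term and leaves
\[
\hat X^+=\hat X+\eta^2\mathcal M(\hat X-X^*)+\tO(\eta^3),\qquad
\mathcal M=-\begin{pmatrix}v&0&1\\2&v&0\\ \frac{16\mu}{1+4\mu}&4&0\end{pmatrix}.
\]
Here $X^*$ is the point at which the three terms of order $\eta^2$ vanish. It is a function of $y$ and $\theta$.

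At $v=2$ and $\mu=0$, the characteristic polynomial of $\mathcal M$ is $s^3+4s^2+4s+8$. Its roots have negative real parts, since $4\cdot4>8$. For small $c_0$, the inverse of $\mathcal M$ is therefore uniformly bounded, and one fixed quadratic norm satisfies $\|I+\eta^2\mathcal M\|\le1-c\eta^2$ throughout. Also $X^*=\tO(1)$, and $X^*$ changes by $\tO(\eta^4)$ per step.

Prescribe $y(0)=y^0$ and $\hat X(0)=X^*(0)$. This determines $\gamma_1$ and the remaining initial values. Induction on $t$ gives $\hat X-X^*=\tO(\eta)$. This justifies the assumption $X=\tO(1)$ and bounds the variables of \eqref{eq:rec} by $1$.

At $X^*$ we have $X_1=v\Lambda/\nu$. Inserting $X_1=v\Lambda/\nu+\tO(\eta)$ into \eqref{eq:Lambda} gives
\[
\Lambda=(Jy)_1+\mu(2y_1\Lambda-\nu y_1)+\Pi+\tO(\eta).
\]
This is the first row of \eqref{eq:osc}. The other rows follow from \eqref{eq:Y}.

\emph{Step 4: the sum $S_{N-1}$.} We have
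\[
2S_{N-1}(t)=\xi_{N-1}(0)-\xi_{N-1}(t)+\sum_{t'<t}\big(\xi_{N-1}(t')+\xi_{N-1}(t'+1)\big).
\]
By \eqref{eq:Y}, the summand is $-(-1)^{t'}\varsigma_0\big(\Delta(JY)_{L-1}+O(\Delta^2)\big)$. Two consecutive summands add up to $\varsigma_0\tO(\Delta^2)$, so the sum is $\varsigma_0\tO(\Delta)$. Since $\xi_N=\varsigma_0O(\Delta)$, the second line of \eqref{eq:read} follows.
\end{proof}

The last step uses the forcing $\Pi$ to couple the oscillators.

\begin{proposition}\label{prop:average}
Fix $m$. There are $J$ and $\mathcal W$ as in Proposition \ref{prop:chain}, and constants $\nu$, $C_1$ and $C$, with the following property. Let $(F,u^0,H)$ be $K$-admissible with $K\ge C$. Put $\vartheta=K^{-C_1}$, and let $0<\mu\le K^{-C}$. Then there are explicit $\Pi$ and $y^0$, of size at most $K^4$, such that the following holds.

Let $y$ be a $\mu^2$-solution of \eqref{eq:osc} on an initial segment of $[0,H/(\mu\vartheta^3)]$, with $|y(0)-y^0|\le\mu$. Then $|y|\le K^4$ and
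\[
y_{L-1}(\theta)=K^2\sum_{i=1}^mu_i(\mu\vartheta^3\theta)\cos(10^i\theta)+O(1),
\]
where $u$ is a $K^{-1}$-solution of $\dot u=F(u)$ with $|u(0)-u^0|\le K^{-1}$.
\end{proposition}

\begin{proof}
In this proof $\tO$ hides powers of $K$. Write
\[
F(u)=F_0+F_1u+\sum_{l=m+1}^{\bar m}f_l\,\mathcal L_l(u)^2,
\]
where the $\mathcal L_l$ are the linear forms $u_i+u_j$ with $i\le j$, and $f_l\in\mathbb R^m$.

\emph{Step 1: frequencies.} Let $\Omega_1,\dots,\Omega_M$ be the numbers $10^i$ for $1\le i\le\bar m$, followed by $2\cdot10^l$ for $m<l\le\bar m$. Decimal expansions with digits in $[-4,4]$ are unique. So the sums $\Omega_j+\Omega_k$ with $j\le k$ and the positive differences $\Omega_j-\Omega_k$ are all distinct. The only ones that equal some $\Omega_i$ are $10^l+10^l$ and $2\cdot10^l-10^l$ with $l>m$.

Let $\mathcal W$ consist of these sums and differences, together with $10^{\bar m+k}$ and $10^{\bar m+k}+\Omega_k$ for $1\le k\le M$. Choose $J$, of order $L=2M+1$, by \eqref{eq:jacobi} with rational $R_k$ such that
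\[
\mathbf e_1^\top(\mathrm i\omega-J)^{-1}\mathbf e_1\ne0\qquad\text{for }\omega\in\mathcal W\setminus\{\Omega_1,\dots,\Omega_M\}.
\]
This excludes only finitely many hyperplanes.

For any $Z(\theta)=\sum_{\omega\in\mathcal W}Z_\omega\sin\omega\theta$, there are then a forcing $\Pi$ and a periodic solution $y^Z$ of $\dot y=Jy+\Pi\mathbf e_1$ with $y_1^Z=Z$. At a frequency $\Omega_k$, we use an unforced solution. Both $\Pi$ and $y^Z$ are fixed linear functions of $Z$.

\emph{Step 2: averaging.} Expand $y-y^Z$ in the solutions of $\dot y=Jy$ whose first components are $\sin\Omega_k\theta$ and $\cos\Omega_k\theta$, including $\Omega_0=0$ for the cosine. Call the coefficients $p_k$ and $q_k$, so that $y_1$ equals
\[
W=Z+\sum_{k\ge1}p_k\sin\Omega_k\theta+\sum_{k\ge0}q_k\cos\Omega_k\theta .
\]
Suppose that $Z$ and $y$ are $\tO(1)$. Then $\dot p$ and $\dot q$ are $\tO(\mu)$, so $\dot y_1=\partial_\theta W+\tO(\mu)$. Put $\mathcal F=\partial_\theta(W^2)-\nu W$. Variation of constants and \eqref{eq:jacobi} give, up to $\tO(\mu^2)$,
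\[
\dot p_k=2\mu R_k\mathcal F\sin\Omega_k\theta,\qquad\dot q_k=2\mu R_k\mathcal F\cos\Omega_k\theta\quad(k\ge1),\qquad\dot q_0=\mu R_0\mathcal F.
\]
The right-hand sides are polynomial in $(p,q)$ and $2\pi$-periodic in $\theta$. Subtract from $(p,q)$ the periodic primitives, in $\theta$, of their mean-zero parts. This changes $(p,q)$ by $\tO(\mu)$, and we keep the same names.

Let a prime denote $d/d(\mu\theta)$, and let $\langle\cdot\rangle$ be the mean in $\theta$. With errors $\tO(\mu)$, we obtain $q_0'=-\nu R_0q_0$ and
\begin{align}
p_k'&=-R_k\big(\nu(p_k+Z_{\Omega_k})+2\Omega_k\langle W^2\cos\Omega_k\theta\rangle\big),\label{eq:p}\\
q_k'&=R_k\Big(-\nu q_k+\Omega_k\sum_{j\ge0}(W_{\Omega_k+\Omega_j}+W_{\Omega_k-\Omega_j})q_j\Big).\label{eq:q}
\end{align}
Here $W_\omega$ and $Z_\omega$ denote sine coefficients, extended as odd functions of $\omega$.

\emph{Step 3: choosing the couplings.} The right-hand side of \eqref{eq:p} differs from its value at $q=0$ by $O(|q|^2)$. At $q=0$, the coefficient of $p_j$ in its linear part is
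\[
-R_k\Omega_k(Z_{\Omega_j+\Omega_k}+Z_{\Omega_j-\Omega_k})-\nu R_k\mathbf 1_{j=k}.
\]
Since the sums and differences are distinct, this matrix can be prescribed arbitrarily.

Next set $Z_{10^{\bar m+k}}=1$. The coefficient $Z_{10^{\bar m+k}+\Omega_k}$ then enters only the constant term of $p_k'$, multiplied by $-R_k\Omega_k$. So the constant terms can be prescribed too.

By Step 1, the only quadratic terms come from the frequencies $10^l$ and $2\cdot10^l$ with $l>m$. If their amplitudes are $p$ and $\tilde p$, then $p'$ contains $-k_lp\tilde p$ and $\tilde p'$ contains $\tilde k_lp^2$, with fixed $k_l,\tilde k_l>0$.

Consider the solution of $\dot y=Jy$ with $y_1=\sin\Omega_k\theta$. Its even components are multiples of $\cos\Omega_k\theta$. Write $y_{L-1}=\beta_k\cos\Omega_k\theta$. If $\beta_k$ were zero, the last row would give $y_L=0$, and the other rows would give $y=0$. So $\beta_k\ne0$.

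Write the amplitude at $10^i$, for $i\le m$, as $K^2u_i/\beta_i$. For $l>m$, write the amplitudes at $10^l$ and $2\cdot10^l$ as $\vartheta\phi_l$ and $\tilde k_l\vartheta^2\psi_l$. Choose $Z$ so that \eqref{eq:p} at $q=0$ reads
\begin{equation}\label{eq:target}
\begin{gathered}
\phi_l'=-\phi_l+\mathcal L_l(u)-k_l\tilde k_l\vartheta^2\phi_l\psi_l,\qquad\psi_l'=-\psi_l+\phi_l^2,\\
u'=\vartheta^3\Big(F_0+F_1u+\sum_lf_l\psi_l\Big).
\end{gathered}
\end{equation}
Let $y^0$ correspond to $u=u^0$, $\phi_l=\mathcal L_l(u^0)$, $\psi_l=\phi_l^2$ and $q=0$.

If $C_1\ge3$, the affine part of \eqref{eq:target} in the variables $p$ has coefficients $O(1)$, independently of $\nu$. Hence $Z_{\Omega_j\pm\Omega_k}=O(1)$ for $j\ne k$, and $\Omega_kZ_{2\Omega_k}=-\nu+O(1)$.

\emph{Step 4: error control.} Work on the maximal interval on which $|u|\le2K$ and the quantities $|q|$, $|\phi_l-\mathcal L_l(u)|$ and $|\psi_l-\phi_l^2|$ are at most $1$.

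By Step 1, the amplitudes $K^2u_i/\beta_i$ do not occur in the block $j,k\ge1$ of \eqref{eq:q}. This block is therefore $-2\nu\,\mathrm{diag}(R_k)+O(1)$, with the $O(1)$ independent of $\nu$. Fix an integer $\nu$ so large that its symmetric part is at most $-I$. Then $Z$, $\Pi$ and $y^Z$ are $O(1)$. We get $q_0=\tO(\mu)$, and then $q=\tO(\mu)$. For $\mu$ small enough, \eqref{eq:target} and its initial conditions hold with errors at most $\vartheta^5$.

The first equation now gives $\phi_l-\mathcal L_l(u)=\tO(\vartheta^2)$ and $\phi_l'=\tO(\vartheta^2)$. The second gives $\psi_l-\phi_l^2=\tO(\vartheta^2)$. The powers of $K$ hidden here do not depend on $C_1$. In the time $s=\mu\vartheta^3\theta$, it follows that
\[
du/ds=F(u)+\tO(\vartheta^2).
\]
For large $C_1$, $u$ is a $K^{-1}$-solution, so $|u|\le K$ by admissibility. All the assumed bounds thus hold strictly, and the maximal interval is the whole interval.

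Finally, the terms of $y$ other than those at the frequencies $10^i$, $i\le m$, are $O(1)$. This gives both the bound on $y$ and the formula for $y_{L-1}$.
\end{proof}

We can now state the universality theorem. A \emph{$\zeta$-perturbation} of $(A,x_0)$ multiplies each diagonal entry of $A$ and each entry of $x_0$ by a number in $[1-\zeta,1+\zeta]$.

\begin{theorem}\label{thm:universal}
For every $m$ there are integers $n,T,N,C$ with the following property. Let $(F,u^0,H)$ be $K$-admissible in $\mathbb R^m$, with $K\ge C$. In time polynomial in $\log K$, one can compute a rational positive definite diagonal $n\times n$ matrix $A$ with $\kappa\le K^C$, and a rational point $x_0$. For these there are numbers $a_*$, $\varsigma_*\ne0$, $\Delta$ and $\Delta'$, with $K^{-C}\le\Delta'\le K^{-5}\Delta\le K^{-10}$, such that the following holds.

For every $K^{-C}$-perturbation of $(A,x_0)$, there is a $K^{-1}$-solution $u$ of $\dot u=F(u)$ on $[0,H]$, with $|u(0)-u^0|\le K^{-1}$, such that the BB stepsizes satisfy
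\[
\left|(-1)^t\,\frac{\alpha_{tT+N}^{-1}-a_*}{\varsigma_*}-\sum_{i=1}^mu_i(t\Delta')\cos(10^it\Delta)\right|\le\frac1K,\qquad0\le t\le H/\Delta' .
\]
\end{theorem}

\begin{proof}
We choose $\mu,\eta,\delta,\lambda$ in this order, each a sufficiently high fixed power of $1/K$.

Apply Proposition \ref{prop:average}. Equation \eqref{eq:osc} is invariant under
\[
(y,\Pi,\mu,\nu)\mapsto(K^{-5}y,\ K^{-5}\Pi,\ K^5\mu,\ K^{-5}\nu).
\]
Apply Proposition \ref{prop:chain} to the rescaled equation. Take its $B$ to be a power of $K$ that bounds the data and exceeds $K/(\mu\vartheta^3)$. Take $\eta$ so small that its errors $\tO(\eta)$ are below $K^{-5}\mu^2$. Put $\Delta'=\mu\vartheta^3\Delta$ and $\varsigma=K^{-3}\varsigma_0$.

The resulting data for \eqref{eq:rec} are obtained from the input and from fixed algebraic numbers by a fixed number of arithmetic operations. Round them to rationals with error at most $\delta$. Apply Proposition \ref{prop:period} with a new $B$ exceeding $K/\Delta'$. Take $\delta$ so small that its errors $\tO(\delta)$, including those due to rounding, are below $K^{-2}|\varsigma|$ and are acceptable in Proposition \ref{prop:chain}.

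Let $n=2T-1$ and $\lambda_i=\lambda+z_i$. Let the entries of $x_0$ be sufficiently accurate rational approximations of $\sqrt{w_0^i}/\lambda_i$. For large $C$, every $K^{-C}$-perturbation is covered by Proposition \ref{prop:period}.

The three propositions now apply together by induction on $t$. Suppose that, up to period $t$, the variables of \eqref{eq:rec} are bounded by $1$ and the rescaled path is bounded by $c_0$. Proposition \ref{prop:period} gives one more step of \eqref{eq:rec}. Proposition \ref{prop:chain} extends the approximate solution of \eqref{eq:osc} and keeps the variables bounded by $1$. Proposition \ref{prop:average} bounds the rescaled path by $K^{-1}\le c_0$.

This continues throughout $0\le t\le H/\Delta'$. Put
\[
U(t)=\sum_{i=1}^mu_i(t\Delta')\cos(10^it\Delta).
\]
By \eqref{eq:read}, $\xi_{N-1}(t)=(-1)^t\varsigma\,(U(t)+O(K^{-2}))$. By \eqref{eq:norm}, the theorem holds with $a_*=\lambda+\bar a_{N-1}$ and $\varsigma_*=\bar a_{N-1}\sigma\varsigma$.

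For later use, we note that \eqref{eq:Q} and \eqref{eq:read} also give
\begin{equation}\label{eq:signal}
Q_{tT+k}=\bar Q_k\Big(1+\sigma\varsigma\big(U(0)-(-1)^tU(t)+O(K^{-2})\big)\Big),\qquad k=N-1,N.
\end{equation}
\end{proof}

\noindent\textbf{Remark 1}: The coordinates of $u$ are slowly varying amplitudes of distinct frequencies in the stepsize sequence, so local Fourier averages recover them. For example, arbitrarily long pieces of a Lorenz trajectory occur in the BB method in one fixed dimension, on open sets of initial points.

\medskip
\noindent\textbf{Remark 2}: The closest earlier construction is the certified cycle of \cite{LJH}. The orbits in Proposition \ref{prop:orbit} have arbitrarily long periods and adjustable linearizations, and we do not claim that they attract. Averaging and the elimination of fast variables are classical tools. Realizing arbitrary vector fields inside a restricted class of systems is a known strategy for parabolic equations \cite{Pol}, and Tao \cite{Tao} used quadratic interactions of Fourier modes as circuit elements. The new ingredient is the run of nearly balanced pairs, which supplies the free parameters that the BB method appears to lack.

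\section{Examples with Unpredictable Iteration Counts}\label{sec:hard}

Theorem \ref{thm:universal} allows an exponentially long simulation with polynomially many digits. We apply it to an equation that simulates a Turing machine. The next proposition combines two standard ideas: the piecewise affine coding of a tape \cite{KCG,SS} and Branicky's two-phase clock \cite{Bra}. We include a proof because we need the error bounds.

\begin{proposition}\label{prop:turing}
Fix a language in PSPACE. There are $m$ and $C$ with the following property. From a word one can compute, in polynomial time, integers $10^3\le K_0\le K\le K_0^C$ and $1\le R\le K$, and a $K$-admissible triple $(F,u^0,K_0^2)$ in $\mathbb R^m$. The integer $K_0$ may be required to exceed any fixed constant. Every $K^{-1}$-solution on $[0,K_0^2]$ with $|u(0)-u^0|\le K^{-1}$ satisfies
\begin{enumerate}
\item $\sum_{i<m}|u_i|\le R$ throughout, and $\sum_{i\le m}|u_i(0)|\le R$;
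\item $\sum_{i\le m}|u_i|\le R$ throughout, if the word is not in the language;
\item $u_m\ge100R$ on $[K_0,2K_0]$, if the word is in the language.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a one-tape machine with alphabet $\{0,1\}$ that decides the language, suitably encoded. Number its states so that the accepting state $q_{\rm acc}$ is the largest. On the given word its head stays within $S$ cells, where $S$ is polynomial in the length of the word. Choose a large $K_0=2^{O(S)}$ that exceeds $4^S$ and $100$ times the running time.

Code the state $q$ and the tape $(s_i)$, with the head at $0$, by the point
\[
\Big(q,\ \sum_{i\ge1}(2s_{-i}+1)4^{-i},\ \sum_{i\ge0}(2s_i+1)4^{-i-1}\Big).
\]
The last two coordinates lie in $[\frac13,\frac12]\cup[\frac56,1]$. So the codes lie in finitely many boxes at mutual distance at least $\frac13$. On each box a move of the machine is affine. Its linear part is $\mathrm{diag}(0,\frac14,4)$ for a right move and $\mathrm{diag}(0,4,\frac14)$ for a left move. In a halting state $q$, we use the constant map with value $(q,\frac13,\frac13)$.

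Multiply these maps by products of trapezoidal cutoffs and add them. This gives a fixed bounded Lipschitz map $\Psi$ that agrees with them within distance $\frac1{10}$ of the boxes. Write $[x]_+=\max(x,0)$, and consider
\begin{gather*}
\dot o_1=o_2,\qquad\dot o_2=-o_1,\qquad\dot\phi=[Y_1-q_{\rm acc}+\tfrac12]_+,\\
\dot X=K_0[o_1]_+(\Psi(Y)-X),\qquad\dot Y=K_0[-o_1]_+(X-Y).
\end{gather*}
Initially $o=(0,1)$, $\phi=0$, and $X=Y$ is the code of the initial configuration.

Take a $K_0^{-10}$-solution on an initial segment of $[0,K_0^2]$, with initial error at most $K_0^{-10}$. Then $o_1=\sin s+O(K_0^{-8})$. The vectors $X$ and $Y$ stay bounded, because $X$ is pulled towards a bounded point and $Y$ towards $X$. Integrating over the two halves of a period gives
\[
Y(2\pi(j+1))=\Psi(Y(2\pi j))+O(K_0^{-7}).
\]
Between these times, $Y$ stays within $O(K_0^{-7})$ of the segment joining the two values.

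A product of consecutive linear parts along the computation has norm at most $4^S$, since it depends only on the displacement of the head. By induction, $Y(2\pi j)$ is within $O((j+1)4^SK_0^{-7})=O(K_0^{-4})$ of the $j$th code. If the word is rejected, then $|\phi|\le1$ throughout. If it is accepted, then $\phi\ge K_0/4$ for $s\ge K_0$. In both cases all variables are $O(K_0^2)$.

We now make the system quadratic. Its right-hand side is a formula of fixed size built from affine maps, squares and absolute values. Take an innermost square or absolute value. Its argument $\ell$ is affine in the current variables. Replace its output by a new variable $z$ that satisfies, respectively,
\[
\dot z=\Lambda(\ell^2-z)\qquad\text{or}\qquad\dot z=\Lambda(\ell^2+\iota^2-z^2).
\]
Start $z$ at a rational approximation of its target $z^*$, which is $\ell^2$ or $\sqrt{\ell^2+\iota^2}$.

Suppose that the old variables obey twice their known bound and $|z-z^*|\le\iota\le1$. Then $|\dot z^*|\le K_0^{O(1)}$, independently of $\iota$ and $\Lambda$, and $z-z^*$ is damped at rate at least $\Lambda\iota$. Choose $\iota$, then $1/\Lambda$ and the new error tolerance, as sufficiently high fixed powers of $1/K_0$. Then $|z-z^*|<\iota$ persists, and the old variables form an approximate solution within the old tolerance. They therefore obey their old bounds, which closes the argument.

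The new equation is quadratic and needs no further treatment. After a fixed number of replacements, the whole system is quadratic. The variables other than $\phi$ have absolute values summing to at most $R/2$, for some integer $R=K_0^{O(1)}$. No right-hand side involves $\phi$. Put $u_m=R\phi/2$, and take $K$ to be a sufficiently high fixed power of $K_0$.
\end{proof}

\begin{theorem}\label{thm:hard}
There are absolute constants $n$ and $c,C>0$ for which the following promise problem is PSPACE-hard. The input consists of a rational positive definite diagonal $n\times n$ matrix $A$, a rational point $x_0$, a rational tolerance $\tau\in(0,1)$ and an integer $k_0$, all in binary. The task is to distinguish between
\begin{enumerate}
\item[(i)] $\mathrm{it}(\tilde A,\tilde x_0,\tau)\le k_0$ for every $\kappa^{-C}$-perturbation $(\tilde A,\tilde x_0)$ of $(A,x_0)$;
\item[(ii)] $\mathrm{it}(\tilde A,\tilde x_0,\tau)>\kappa^ck_0$ for every such perturbation.
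\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:turing} to a PSPACE-complete language, and then carry out the construction of Theorem \ref{thm:universal}. Put
\[
\bar Q=\min(\bar Q_{N-1},\bar Q_N),\qquad\Theta=\bar Q\sigma|\varsigma|R .
\]
Both numbers are small, and $\Theta\ge K^{-O(1)}$. Neither depends on $\lambda$. The simulation covers the iterations $k\le k_1=T\lfloor K_0^2/\Delta'\rfloor$.

Suppose that the word is rejected. Then $|U(t)|\le R$, so \eqref{eq:signal} gives $Q_k\ge\bar Q-3\Theta$ at phases $N-1$ and $N$. At the other phases, $Q_k\ge\bar Q_k/2>\bar Q$ by Proposition \ref{prop:orbit}(c). Hence
\[
Q_k\ge\bar Q-3\Theta\qquad(1\le k\le k_1).
\]

Suppose that the word is accepted. Since $\Delta$ and $\Delta'/\Delta$ are small, there are two consecutive integers $t$ with $t\Delta'\in[K_0,2K_0]$ and $\cos(10^mt\Delta)\ge\frac12$. At both, $U(t)\ge49R$. Take the one for which $(-1)^t\varsigma>0$, and take the phase at which $\bar Q$ is attained. By \eqref{eq:signal},
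\[
Q_k\le\bar Q-47\Theta\qquad\text{for some }k\le k_0:=T(\lceil2K_0/\Delta'\rceil+1).
\]

It remains to pass from $Q_k$ to $\|g_k\|$. During the simulation every stepsize is at most $2/\bar a_N$. Choose $\lambda$ to be such a high fixed power of $1/K$ that $k_1\lambda/\bar a_N\le\Theta/100$. Then
\[
1-\Theta\le(d_k^1/d_0^1)^2\le1\qquad(k\le k_1).
\]
For the unperturbed instance, compute a rational $\tau$ such that
\[
\left|\frac{\tau^2\|g_0\|^2}{(d_0^1)^2}-(1+\bar Q-20\Theta)\right|\le\Theta .
\]
We have $\tau<1$, since in $w_0$ the node $1$ is much heavier than the node $0$. For large $C$, a $\kappa^{-C}$-perturbation is covered by Theorem \ref{thm:universal} and changes the displayed quotient by at most $\Theta$.

By \eqref{eq:norm}, the method now stops by iteration $k_0$ if the word is accepted. It does not stop by iteration $k_1$ if the word is rejected. Finally, $k_1\ge K_0k_0/4$ and $\kappa\le K_0^{O(1)}$, so $k_1\ge\kappa^ck_0$ for a fixed $c>0$. All the data have $O(\log K)$ digits and are computed in polynomial time.
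\end{proof}

The neighborhood in Theorem \ref{thm:hard} is small, so one might hope to escape it by starting at random. With repeated eigenvalues, however, a random start falls into it.

\begin{corollary}\label{cor:gauss}
Let $A$ be specified by $n$ distinct rational eigenvalues and their multiplicities, all in binary, and let $x_0$ be a standard Gaussian vector. With $n$ and $c$ as in Theorem \ref{thm:hard}, and with $\tau$ and $k_0$ given, it is PSPACE-hard to distinguish between
\[
\Pr[\mathrm{it}(A,x_0,\tau)\le k_0]\ge0.99\qquad\text{and}\qquad\Pr[\mathrm{it}(A,x_0,\tau)>\kappa^ck_0]\ge0.99 .
\]
\end{corollary}

\begin{proof}
Take an instance from the proof of Theorem \ref{thm:hard}, and write its initial point as $(\hat x_1,\dots,\hat x_n)$. The entries are positive and lie between fixed powers of $\kappa$. Give $\lambda_i$ the multiplicity $n_i=\lceil M\hat x_i^2\rceil$, where $M$ is a high fixed power of $\kappa$.

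The squared norm of the projection of $x_0$ onto the $i$th eigenspace has mean $n_i$ and variance $2n_i$. By Chebyshev's inequality, with probability at least $0.99$, the $n$ norms are within a relative distance $\kappa^{-C}$ of $\sqrt M\,\hat x_i$. The iteration count depends only on these norms, and it is unchanged when they are all multiplied by the same number. Theorem \ref{thm:hard} now applies.
\end{proof}

The matrices in Corollary \ref{cor:gauss} have exponentially large order, as in a high-dimensional limit with a prescribed spectral distribution. For gradient descent and momentum methods on large random least-squares problems, such limits have been used to predict the halting time from the spectrum \cite{Paq}. The corollary shows that, unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time predictor for the BB method is accurate within a factor $\kappa^{c/3}$ for all spectral distributions and tolerances.

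The large condition numbers cannot be avoided if the run is to be exponentially long. By the bound of Li and Sun \cite{LS}, the iteration count is $O(\kappa(n\log(2\kappa)+\log(1/\tau)))$ for $\kappa\ge2$. It is therefore polynomial in the input length whenever $\kappa$ is.

\section{Conclusion}\label{sec:conclusion}

We have shown that the BB method on diagonal strongly convex quadratics can track arbitrary quadratic differential equations over finite time intervals. As a consequence, its iteration count for a given tolerance is PSPACE-hard to approximate within a fixed power of the condition number, in a fixed dimension and on open sets of initial points. Excluding a null set of initial points is therefore not enough to make the count predictable.

Our examples use strongly clustered spectra, and their two outcomes differ by a very small change in the gradient norm. It remains open whether the hardness survives when the tolerance may be relaxed by a constant factor, and whether the asymptotic rate is also hard to estimate. A useful predictive theory may still exist for well-spread spectra, such as those of discretized differential operators.

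\end{document}
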